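# No Fixed Sensing Margin Guarantees Feasibility of Collision-Free, Link-Preserving Navigation in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study labelled spherical agents in $\mathbb R^3$ that must reach prescribed positions without colliding and without losing any initial sensing link. We ask whether enlarging the link range by a fixed factor makes every such task feasible, provided the goal itself satisfies the constraints. It does not, even without obstacles. For every sufficiently large $N$ we construct two configurations of $N$ lattice points with the same connected nearest-neighbor graph and the following property. Along every continuous motion between them, some link becomes more than $(\log N)^{1/400}$ times longer than the smallest inter-agent distance at that instant. The links are immaterial and may cross, and the bound applies to all dynamics and all controllers. A power of $\log N$ is the correct order of growth in free space, although we do not determine the exponent.

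## 1. Introduction

Collision avoidance and connectivity maintenance are two basic transient specifications in multi-agent navigation. The first bounds all distances from below, and the second bounds some of them from above. Filotheou, Nikou and Dimarogonas [1] impose both on rigid bodies in $\mathbb R^3$, requiring every initially connected pair to stay connected. They distinguish a *desired feasible configuration*, which satisfies the constraints, from a *feasible initial condition*, from which that configuration can be reached. Their convergence theorem assumes both. The first property is checked by inspection, whereas the second concerns all possible motions.

One would expect a safety margin to close this gap. Links can be established at one range and maintained up to a larger one, as in the hysteresis rules of [2, 3]. It is therefore natural to ask how large the margin must be for every desired feasible configuration to become reachable.

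Several related obstructions are known. Polygonal chains can lock in $\mathbb R^3$ [4], but there the bars cannot cross. Connected path planning on graphs is PSPACE-complete [5], and connectivity can increase the makespan of labelled grid robots to $\Omega(\sqrt N)$ times their largest displacement [6]. In both of these works the links may change during the motion.

The closest quantitative results concern a single placement. Krauthgamer and Lee [7] study when a graph has a lattice layout with short edges. Burago and Kleiner [8] and McMullen [9] construct separated nets that are not bi-Lipschitz to a lattice. Dymond, Kaluža and Kopecká [10] show that mapping lattice sets bijectively onto a square can require arbitrarily large Lipschitz constants. In our problem two perfect layouts are given, unlimited room is available, and only the passage between them is in question.

We prove that this passage can require a margin growing as a power of $\log N$. To our knowledge, no unbounded lower bound was known. The proof shows that every motion has an instant at which the positions depend on one starting coordinate and one goal coordinate in independent directions. A self-similar task then forces many groups of agents into the same place.

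Several ideas are borrowed. The increment argument across scales comes from [8], and surfaces of negligible volume are used to control derivatives by Preiss and Speight [11]. Lemma 2 is motivated by the rigidity of product structure [12, Theorem 1.1] and uses the idea of Besicovitch's length–area inequality [13]. The wiring is in the style of Kolmogorov and Barzdin [14].

Section 2 fixes notation and Section 3 states the problem. Section 4 contains the construction and the main theorem, Section 5 its consequences for navigation, and Section 6 the conclusions. Proofs are collected in the appendices.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\mathcal B(v,\rho)$ for a closed ball in $\mathbb R^3$, and $e_i$ for the standard basis vectors. Points of $\mathbb R^6$ are written $z=(p,q)$, where $p=(p^1,p^2,p^3)$ represents a start and $q=(q^1,q^2,q^3)$ a goal. The image of a measure $\mu$ under a map $\sigma$ is $\sigma_*\mu$. The letter $C$ denotes a positive absolute constant that may change between occurrences. The constants in $O(\cdot)$ are also absolute.

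**Definition 1** (*Plan*). A *plan* is a finite Borel measure on $\mathbb R^3\times\mathbb R^3$ whose two marginals are at most Lebesgue measure.

**Definition 2** (*Sparse map*). A map $f:\mathbb R^6\to\mathbb R^3$ is *$(D,\rho_0)$-sparse for $\mu$* if
$$\mu\big(f^{-1}\mathcal B(v,\rho)\big)\le D\rho^3\qquad\text{for all }v\in\mathbb R^3,\ \rho\ge\rho_0 .$$

Let $u$ be a Lipschitz map from an axis-parallel square $S\subset\mathbb R^2$ to $\mathbb R^3$. We denote by $A(u,S)$ the mean over $S$ of its $3\times2$ derivative, and by $J(u,S)$ the mean of $\partial_1u\times\partial_2u$.

**Property 1.** *Let $S$ have side $\ell$, and let $u,u'$ be $2$-Lipschitz. If $\|u-u'-v\|\le\xi\ell$ on $S$ for a constant vector $v$, then*
$$\|A(u,S)-A(u',S)\|+\|J(u,S)-J(u',S)\|\le C\xi .$$

*Proof.* See Appendix A. ∎

We also use the Poincaré–Miranda theorem: a continuous map from a box in $\mathbb R^3$ to $\mathbb R^3$ has a zero if, for each $i$, its $i$-th component is positive on one face normal to $e_i$ and negative on the other.

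## 3. Problem Formulation

### 3.1 System Model

Consider $N$ labelled agents occupying the balls $\mathcal B(x_i(t),r)$, with a common sensing range $d>2r$. As in [1], two agents are *linked* if their distance at time $0$ is less than $d$. The only property of the dynamics that we use is continuity of the positions. The workspace is $\mathbb R^3$, since boundaries and obstacles can only remove trajectories.

### 3.2 Objectives

The agents start from a collision-free configuration $P=(p_i)$, in which all distances exceed $2r$. A goal $Q=(q_i)$ is a *desired feasible configuration* if it is collision-free and all its links are shorter than $d$. On the way, collisions must be avoided and all links must stay shorter than a *maintenance range* $d'\ge d$. The setting of [1] is $d'=d$.

**Definition 3** (*Range ratio*). A *motion* is a continuous path $(x_i(t))$, $t\in[0,1]$, of configurations of distinct points. Its *range ratio* is
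$$\max_{t\in[0,1]}\ \frac{\max\{\|x_i(t)-x_j(t)\|: i,j\text{ linked}\}}{\min\{\|x_i(t)-x_j(t)\|: i\ne j\}} .$$

**Definition 4** (*Lattice task*). A *lattice task* is a pair $P,Q$ of configurations of distinct points of $\mathbb Z^3$ such that $\|p_i-p_j\|=1$ if and only if $\|q_i-q_j\|=1$. These pairs are its links, and they are required to form a connected graph.

At both ends of a lattice task, the quotient in Definition 3 has its least possible value, $1$.

### 3.3 Problem Statement

**Problem 1.** Given $r$ and $d$, is there a maintenance range $d'$, independent of $N$, with which every desired feasible configuration can be reached? If not, how must $d'$ grow with $N$?

## 4. Proposed Solution

We regard the position of an agent at time $t$ as a function $f_t(p,q)$ of its start and its goal. The links will make $f_t$ Lipschitz, and collision avoidance will make it sparse. We then design a plan for which these two properties cannot persist from $f_0\approx p$ to $f_1\approx q$.

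### 4.1 From Plans to Agents

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. Let $\mu$ be a plan concentrated on $[0,2)^6$, let $M\ge2$ be an integer, and let $N\ge C_1M^{42}$. Then there is a lattice task with $N$ agents such that, if it has a motion of range ratio at most $L/C_1$, there are maps $f_t:\mathbb R^6\to\mathbb R^3$, jointly continuous in $(t,z)$, satisfying:*

1. *each $f_t$ is $L$-Lipschitz and $(C_1,L/M)$-sparse for $\mu$;*
2. *$\|f_0(p,q)-p\|$ and $\|f_1(p,q)-q\|$ are at most $C_1L/M$ on $[0,1]^6$.*

*Proof.* See Appendix B. ∎

### 4.2 Mixing of Start and Goal Coordinates

Call a square in $\mathbb R^6$ *mixed* if one side is parallel to a $p$-axis and the other to a $q$-axis. Both $(p,q)\mapsto p$ and $(p,q)\mapsto q$ collapse every mixed square to a segment. Some intermediate map must fail to do so.

**Lemma 2.** *Let $L$ be a sufficiently large integer and $\ell=L^{-13}$. Let $f_t$ be jointly continuous, $L$-Lipschitz, and $(10C_1,\ell)$-sparse for Lebesgue measure on $[0,1]^6$. Suppose that $\|f_0-p\|\le\ell$ and $\|f_1-q\|\le\ell$ on this cube. Then there are a time $t$, a point $z\in\ell\mathbb Z^6\cap[0,1]^6$ and $i,j\in\{1,2,3\}$ such that $u(x)=f_t\big(z+(x_1e_i,x_2e_j)\big)$ satisfies*
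$$\|J(u,[0,\ell]^2)\|\ge L^{-6}/C .$$

*Proof.* See Appendix C. ∎

### 4.3 Design of a Self-Similar Plan

The mechanism is visible for the model map $f(p,q)=(p^1,q^2,p^3)$. Suppose that most agents have $q=p$, while those in a small cube have $q=p+(w,w,0)$. Then $f$ translates this cube by $(0,w,0)$, onto agents that are already there. Repeating the arrangement inside the cube adds one more overlap at each scale. For a general map we add thin layers, which detect whether it behaves like the model at the current scale.

Let $C_0$ be a large absolute constant, fixed in Appendices D and E. Take $D\ge1$, a number $\theta$ whose reciprocal is a positive integer, and an even integer $n$, such that
$$\varepsilon:=C_0\theta\le\tfrac14,\qquad n\ge C_0D/\theta. \tag{1}$$
Set
$$\eta=n^{-2},\quad s=n^{-3},\quad\tau=n^{-4},\quad R=n^{16},\quad\gamma=R^{-2},\quad w=s/\theta,\quad c=(w,w,0).$$
Then
$$\varepsilon n\ge C_0^2D,\qquad w\le\eta/(C_0D),\qquad\varepsilon w=C_0s. \tag{2}$$

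Tile $\mathcal K=[0,R]^2\times[0,1]$ by translates $b+\gamma\mathcal K$, called *bricks*. We distinguish the following objects.

- The *cells* are the squares $o+[0,1]^2$ with $o\in\{0,\dots,R-2\}^2$.
- For each $h\in\{0,\tau,2\tau,\dots,\eta\}$ there are two *layers*. The layer $[0,R]^2\times[h,h+\gamma]$ has shift $0$, and the layer $[0,R]^2\times[h+\gamma,h+2\gamma]$ has shift $c$.
- For each cell and each $j\in\{0,\dots,n-1\}$ there is a *seed* $(x_{o,j},js)+[0,s]^3$, where $x_{o,j}=o+\big(\frac{2j+1}{2n},\frac12\big)$.
- A brick that lies in a layer and above a cell is a *child*, and its shift $c_b$ is that of the layer. A brick that lies in a seed and in no layer is also a child, with $c_b=c$.
- The set $\mathcal H$ is the union of the bricks that lie in no layer, no seed, and no translate of a seed by $c$.

Layers, seeds and translated seeds are unions of bricks. The set $\mathcal H$ fills at least half of $\mathcal K$, and at least half of each box $(o+[0,1]^2)\times[0,\eta]$.

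For a child $b$ put $z_b=(b,b+c_b)$ and $\sigma_b(z)=z_b+\gamma z$. This similarity maps $\mathcal K\times\mathcal K$ into itself. Let $\nu_0$ be the image of Lebesgue measure on $\mathcal H$ under $p\mapsto(p,p)$, and define
$$\nu_{k+1}=\nu_0+\sum_{b\text{ child}}\gamma^3(\sigma_b)_*\nu_k. \tag{3}$$
The children are distinct bricks outside $\mathcal H$, and so are their translates by their shifts. By induction, every $\nu_k$ is a plan on $\mathcal K\times\mathcal K$, and $\nu_{k+1}\ge\nu_k$.

Let $\mathcal F$ be the class of $1$-Lipschitz maps $\mathbb R^6\to\mathbb R^3$ that are $\theta$-Lipschitz in each of the two variables $p^2$ and $q^1$. If $f\in\mathcal F$, then also $f_b:=\gamma^{-1}f\circ\sigma_b\in\mathcal F$. With $u(x)=f\big((x,0),(x,0)\big)$, define
$$A(f)=A(u,[0,R]^2),\qquad J(f)=J(u,[0,R]^2),\qquad E(f)=\|J(f)\|+\varepsilon\|A(f)\|^2 .$$
Since $u$ is $\sqrt2$-Lipschitz, we have $\|A(f)\|^2\le4$ and $E(f)\le3$.

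**Lemma 3.** *Let $f\in\mathcal F$ be $(D,\gamma)$-sparse for $\nu_1$, with $E(f)\ge6\varepsilon$. Then some child $b$ satisfies one of the following:*

(i) $E(f_b)\ge E(f)+1/R$;

(ii) $E(f_b)\ge E(f)-C/n$ *and* $f\big(\sigma_b(\mathcal K\times\mathcal K)\big)\subseteq\{f(p,p):p\in\mathcal H\}$.

*Proof.* See Appendix D. ∎

The first alternative raises a bounded quantity. The second adds an overlap at a small cost in that quantity. Iteration gives the next lemma.

**Lemma 4.** *Let $k=4R$. No $f\in\mathcal F$ with $E(f)\ge7\varepsilon$ is $(D,\gamma^k)$-sparse for $\nu_k$.*

*Proof.* See Appendix E. ∎

### 4.4 Main Result

**Theorem 1.** *There is an absolute constant $N_0$ such that, for every $N\ge N_0$, some lattice task with $N$ agents has the following property: every motion from $P$ to $Q$ has range ratio greater than $(\log N)^{1/400}$.*

*Proof.* We place a thin copy of $\nu_k$ beside every square that Lemma 2 might select, and realize the resulting plan by Lemma 1. A motion of small range ratio then contradicts Lemma 4. The details are in Appendix F. ∎

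## 5. Consequences for Navigation

We enlarge $N_0$ so that $(\log N_0)^{1/400}\ge3$.

**Corollary 1.** *Let $d>2r>0$, $N\ge N_0$ and $d\le d'\le2r(\log N)^{1/400}$. Then there are a collision-free start, whose sensing graph is connected and has degree at most six, and a desired feasible configuration with the same sensing graph, such that no continuous collision-free trajectory with links shorter than $d'$ reaches or converges to that configuration.*

*Proof.* Scale the task of Theorem 1 by a factor $a$ with $\max\{2r,d/\sqrt2\}<a<d$. At both ends, the pairs closer than $d$ are exactly its links. Along a trajectory obeying the constraints, the quotient in Definition 3 is less than $d'/(2r)$. If all agents were ever simultaneously within $a/4$ of their goals, straight segments would complete the motion with quotient at most $3$. This contradicts Theorem 1. ∎

**Remark 1.** The corollary also excludes convergence to a small neighborhood of the goal. Hence the feasibility hypothesis of [1] cannot be replaced by any bound on $d/r$ or $d'/d$ that is independent of $N$. This remains so with centralized control, unbounded inputs and no disturbances.

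The next bound is included only to calibrate Theorem 1. Its proof adapts the multiscale random embeddings of Feige [15] and Rao [16].

**Proposition 1.** *Let $P,Q$ be configurations of $N\ge2$ points in $\mathbb R^3$ with all distances at least $1$. Then some motion from $P$ to $Q$ satisfies, for all $t$ and all $i\ne j$,*
$$1\le\|x_i(t)-x_j(t)\|\le C(\log N)^{5/3}\max\{\|p_i-p_j\|,\|q_i-q_j\|\}.$$

*Proof.* See Appendix G. ∎

Thus, for fixed $r$ and $d$ and arbitrary continuous motions in free space, the worst-case maintenance range in Problem 1 is $(\log N)^{\Theta(1)}$.

**Remark 2.** The exponent $1/400$ has not been optimized, and $N_0$ is far beyond the reach of simulation. The theorem rules out guarantees that are uniform in the team size. It does not predict failure for a team of practical size.

## 6. Conclusions

In three dimensions, collision avoidance and link preservation can be incompatible along the way even when both hold at the start and at the goal with an arbitrarily large fixed margin. The obstruction needs no obstacles or physical tethers. It comes from crowding that accumulates over many scales. We leave open the exact exponent, the planar case, and the case in which the sensing graph is a tree.

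## References

1. A. Filotheou, A. Nikou, D. V. Dimarogonas. Robust decentralized navigation of multi-agent systems with collision avoidance and connectivity maintenance using model predictive controllers. arXiv:1804.09039, 2018.
2. M. Ji, M. Egerstedt. Distributed coordination control of multiagent systems while preserving connectedness. *IEEE Trans. Robotics* 23, 2007.
3. M. M. Zavlanos, G. J. Pappas. Distributed connectivity control of mobile networks. *IEEE Trans. Robotics* 24, 2008.
4. T. Biedl et al. Locked and unlocked polygonal chains in 3D. arXiv:cs/9910009, 1999.
5. D. Tateo, J. Banfi, A. Riva, F. Amigoni, A. Bonarini. Multiagent connected path planning: PSPACE-completeness and how to deal with it. *AAAI*, 2018.
6. S. P. Fekete, P. Kramer, C. Rieck, C. Scheffer, A. Schmidt. Efficiently reconfiguring a connected swarm of labeled robots. arXiv:2209.11028, 2022.
7. R. Krauthgamer, J. R. Lee. The intrinsic dimensionality of graphs. *Combinatorica* 27, 2007.
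8. D. Burago, B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.* 8, 1998.
9. C. T. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.* 8, 1998.
10. M. Dymond, V. Kaluža, E. Kopecká. Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant. *Geom. Funct. Anal.* 28, 2018.
11. D. Preiss, G. Speight. Differentiability of Lipschitz functions in Lebesgue null sets. *Invent. Math.* 199, 2015.
12. B. Kleiner, S. Müller, L. Székelyhidi Jr., X. Xie. Rigidity of Euclidean product structure: breakdown for low Sobolev exponents. arXiv:2403.20265, 2024.
13. A. S. Besicovitch. On two problems of Loewner. *J. London Math. Soc.* 27, 1952.
14. A. N. Kolmogorov, Ya. M. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki* 19, 1967.
15. U. Feige. Approximating the bandwidth via volume respecting embeddings. *J. Comput. System Sci.* 60, 2000.
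16. S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *Symposium on Computational Geometry*, 1999.

## Appendix A. Proof of Property 1

By mollification we may assume that the maps are smooth. Put $\delta=u-u'-v$ and $m=(u+u')/2$. Then $\partial_iu-\partial_iu'=\partial_i\delta$, and
$$\partial_1u\times\partial_2u-\partial_1u'\times\partial_2u'=\partial_1(\delta\times\partial_2m)-\partial_2(\delta\times\partial_1m).$$
Each difference of means is therefore $\ell^{-2}$ times an integral over $\partial S$ of a quantity bounded by $C\xi\ell$. ∎

## Appendix B. Proof of Lemma 1

**Blocks.** Partition $[0,2)^3$ into $8M^3$ half-open cubes of side $1/M$. For each ordered pair $(I,I')$ of cubes, create $1+\lfloor M^6\mu(I\times I')\rfloor$ *blocks*. There are at most $72M^6$ blocks in all. Since $\mu$ is a plan, each cube is the first member for at most $9M^3$ blocks, and likewise the second member.

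Put $H=3M^2$. Each cube contains $27M^3$ points of $H^{-1}\mathbb Z^3$. We can therefore assign vectors $P_\alpha,Q_\alpha\in\mathbb Z^3$ to the blocks $\alpha$, injectively in each case, so that
$$z_\alpha:=(P_\alpha,Q_\alpha)/H\in I\times I' .$$

Number the pairs of distinct blocks by $e=1,\dots,m$, and put $\Lambda=2m+4$. At the start, block $\alpha$ consists of agents at the points $8\Lambda P_\alpha+\{0,\dots,\Lambda\}^3$. At the goal it is translated to $8\Lambda Q_\alpha+\{0,\dots,\Lambda\}^3$.

**Wires.** For the pair $e=(\alpha,\beta)$, take an odd integer $X>4\max\{P_\alpha^1,P_\beta^1\}$, and form the following path in $\mathbb Z^3$:

1. step from $4P_\alpha$ to $4P_\alpha+e_3$;
2. move in direction $e_1$ until the first coordinate is $X$;
3. follow a shortest path to $(X,4P_\beta^2,4P_\beta^3-1)$;
4. move in direction $-e_1$ to $4P_\beta-e_3$, and step to $4P_\beta$.

This path is simple and meets $4\mathbb Z^3$ only at its ends. Its length is $2$ modulo $4$, and it increases by $4$ when $X$ increases by $2$. Form the corresponding path for $Q$. We can choose the two values of $X$ so that the paths have equal length, at most $CH\|z_\alpha-z_\beta\|$.

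Map both polygonal paths by $y\mapsto2\Lambda y+(2e,2e,2e)$. The lattice points on each image, outside the two end blocks, are the start and goal positions of the agents of *wire* $e$, taken in order.

There are no unintended adjacencies. Each wire is an induced path. Each of its points has two coordinates congruent to $2e$ modulo $2\Lambda$, so points of different wires differ by at least $2$ in some coordinate. The first and last segments cross a face of their block perpendicularly. On every other segment, some coordinate stays in $[2\Lambda,7\Lambda]$ modulo $8\Lambda$, away from all blocks. We therefore have a lattice task with at most $CM^{42}$ agents.

To reach exactly $N$ agents, attach a tail of the required length to one block, using the spare index $e=m+1$. It follows step 1 and then continues in direction $e_1$.

**The maps.** Take a motion of range ratio $\lambda\le L/C_1$. Divide each configuration by its smallest distance, which does not change the endpoints. Now all distances are at least $1$ and all links have length at most $\lambda$.

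Let $y_\alpha(t)$ be the position of the agent that starts at $8\Lambda P_\alpha$, divided by $8\Lambda H$. Since $H\|z_\alpha-z_\beta\|\ge1$, the blocks and wires give
$$\|y_\alpha(t)-y_\beta(t)\|\le C\lambda\|z_\alpha-z_\beta\|\le\tfrac L2\|z_\alpha-z_\beta\|$$
for $C_1$ large. Define the components of $f_t$ by
$$f_t^i(z)=\min_\alpha\big(y_\alpha^i(t)+\tfrac L2\|z-z_\alpha\|\big).$$
Then $f_t$ is jointly continuous and $L$-Lipschitz, and $f_t(z_\alpha)=y_\alpha(t)$. Every product $I\times I'$ contains some $z_\alpha$, and $(y_\alpha(0),y_\alpha(1))=z_\alpha$. This proves statement 2.

Finally, let $\rho\ge L/M$ and $Y=f_t^{-1}\mathcal B(v,\rho)$. The products $I\times I'$ that meet $Y$ carry at least $M^6\mu(Y)$ blocks, each with $\|y_\alpha(t)-v\|\le C\rho$. All agents of a block lie within $3\Lambda\lambda$ of its corner agent. Thus at least $M^6\mu(Y)\Lambda^3$ agents lie in a ball of radius $C\rho\Lambda H$. They are $1$-separated, so their number is at most $C(\rho\Lambda H)^3$. Since $H^3=27M^6$, we get $\mu(Y)\le C\rho^3$. ∎

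## Appendix C. Proof of Lemma 2

**Step 1: choice of the time.** Let $a,a_+,a_-,b,b_+,b_-$ be independent and uniform in $[0,1]^3$. Fix an absolute $\beta>0$ with $10C_1(4\beta)^3\le\frac12$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\beta]$ and to $0$ on $[2\beta,\infty)$. Put
$$\pi_1(t)=\mathbb E\,\chi\big(\|f_t(a_+,b)-f_t(a,b)\|\big),\qquad\pi_2(t)=\mathbb E\,\chi\big(\|f_t(a,b_+)-f_t(a,b)\|\big).$$
If both cutoffs are nonzero, then $\|f_t(a_+,b)-f_t(a,b_+)\|\le4\beta$. These two arguments are independent and uniform in $[0,1]^6$, so sparsity bounds the probability of this event by $\frac12$. Hence $\pi_1+\pi_2\le\frac32$.

Also $\pi_2(0)=\pi_1(1)=1$. By continuity, there is a time at which $\pi_1=\pi_2\le\frac34$. Write $f=f_t$ for this time. The two events
$$\|f(a_+,b)-f(a_-,b)\|>\beta,\qquad\|f(a,b_+)-f(a,b_-)\|>\beta \tag{4}$$
are independent, and each has probability at least $\frac14$.

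**Step 2: a quadrilateral with separated opposite sides.** For $0\le\xi\le1$ put
$$\mathsf p(\pm\xi)=(1-\xi)a+\xi a_\pm,\qquad\mathsf q(\pm\xi)=(1-\xi)b+\xi b_\pm .$$
Let $W(x,y)=f(\mathsf p(x),\mathsf q(y))$. This map is $CL$-Lipschitz. On the diamond $\Diamond=\{|x|+|y|\le1\}$, the events (4) say that opposite vertices have images more than $\beta$ apart.

Parametrize a pair of opposite sides by $\zeta(\xi)=(\xi,\pm(1-\xi))$ and $-\zeta(\xi')$. Put $\Delta(\xi,\xi')=\|W(\zeta(\xi))-W(-\zeta(\xi'))\|$, and let $m$ be the sup-norm distance from $(\xi,\xi')$ to $\{(0,0),(1,1)\}$.

The pair $(\mathsf p(\xi),\mathsf p(-\xi'))$ has density at most $8\max\{\xi,\xi'\}^{-3}$. Indeed, suppose $\xi\ge\xi'$. The second point has density at most $8$, and given $a,a_-$ the first has density at most $\xi^{-3}$. The same bound, with $1-\xi$ and $1-\xi'$, holds for the independent $\mathsf q$-pair. One of the two maxima equals $m$, and the other is at least $\frac12$. Sparsity therefore gives
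$$\mathbb P\big(\Delta(\xi,\xi')\le2\rho\big)\le Cm^{-3}\rho^3\qquad(\rho\ge\ell).$$
Integrating, the set $\{\Delta\le2\rho,\ m\ge1/(CL)\}\subset[0,1]^2$ has expected area $O(L\rho^3)$.

Let $\rho\le\beta/4$. If (4) holds and $\Delta\le\rho$ somewhere, the Lipschitz bound shows that this set has area at least $\rho^2/(CL^2)$. By Markov's inequality, this happens with probability $O(L^3\rho)$. Take $\rho=L^{-3}/C$, so small that the total probability for the two pairs of sides is less than $\frac1{16}$. We can then fix the six points so that both pairs of opposite sides have images at distance at least $\rho$.

**Step 3: area.** Replace $\mathsf p$ and $\mathsf q$ by uniformly $C\ell$-close paths in the grid $\ell\mathbb Z^3\cap[0,1]^3$. Each has at most $C/\ell$ parameter intervals, on each of which it rests or traverses one edge affinely. For the new map $W$, opposite sides of $\Diamond$ have images at least $\rho/2$ apart.

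The parameter square splits into at most $C\ell^{-2}$ rectangles, each of which parametrizes a mixed grid square or a degenerate one. At most $C/\ell$ rectangles cross $\partial\Diamond$, because its four sides are monotone.

By mollifying truncated distance functions, choose smooth $\phi,\psi:\mathbb R^3\to[0,1]$ with gradients at most $C/\rho$ and Hessians at most $C/\rho^2$. We take $\phi$ equal to $0$ and $1$ on the images of one pair of opposite sides, and $\psi$ likewise for the other pair. Then $(\phi\circ W,\psi\circ W)$ takes $\partial\Diamond$ once around the boundary of the unit square. With $V=\nabla\phi\times\nabla\psi$, Stokes' theorem gives
$$\Big|\int_\Diamond V(W)\cdot(\partial_1W\times\partial_2W)\Big|=1 .$$
Here $\|V\|\le C\rho^{-2}$, and $V(W)$ varies by at most $C\rho^{-3}L\ell$ on each rectangle. Let $J_*$ be the largest value of $\|J\|$ over the mixed grid squares. Freezing $V$ on the interior rectangles and bounding the boundary rectangles directly, we obtain
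$$1\le C\rho^{-2}J_*+C\rho^{-3}L^3\ell+C\rho^{-2}L^2\ell\le CL^6J_*+C/L .$$
For large $L$ this proves the lemma. ∎

## Appendix D. Proof of Lemma 3

The constants $C$ in this appendix and the next do not depend on $C_0$, which is chosen large in terms of them. Write $A=A(f)$, $J=J(f)$ and $F(p)=f(p,p)$. Assume that (i) fails for every child.

Note that $A(f_b)$ and $J(f_b)$ are the means associated with $x\mapsto f\big(z_b+(x,0,x,0)\big)$ on $[0,1/R]^2$.

**Step 1: a cell on which $f$ is horizontally almost affine.** The bases of the children in one layer tile a square of side $R-1$. By Property 1, the averages of $A(f_b)$ and $J(f_b)$ over these children are $A+O(1/R)$ and $J+O(1/R)$. Hence
$$E(f)+\frac1R\ \ge\ \operatorname{avg}E(f_b)\ \ge\ E(f)-\frac CR+\varepsilon\operatorname{avg}\|A(f_b)-A\|^2 .$$
So the last average is at most $C/(\varepsilon R)\le Cn^{-15}$.

Call a cell *good* if, in every layer, the average of $\|A(f_b)-A\|^2$ over the children above that cell is at most $\tau^3=n^{-12}$. There are $2(n^2+1)$ layers. By Markov's inequality, all but a fraction $C/n$ of the cells are good.

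We claim that for $x,x'$ in a good cell, $h\in[0,\eta]$ and $c'\in\{0,c\}$,
$$f\big((x,h),(x,h)+c'\big)-f\big((x',h),(x',h)+c'\big)=A(x-x')+O(\tau). \tag{5}$$
Every such $h$ is within $\tau$ of the bottom of a layer of shift $c'$, so it suffices to treat those heights. Put $u(x)=f((x,h),(x,h)+c')-Ax$. Consider a rectangle in the cell that is made of bases of children, with side at most $1$ along $e_1$ and side $\tau$ along $e_2$. The Cauchy–Schwarz inequality gives $\|\int\partial_1u\|\le\tau^{1/2}\tau^{3/2}$ on this rectangle. Thus the means of $u$ on its two ends differ by at most $\tau$. The same holds with the axes exchanged. Since $u$ is $C$-Lipschitz, (5) follows.

Apply Property 1 and (5) on each good cell, with $h=0$ and $c'=0$, and average over all cells. This yields
$$J=Ae_1\times Ae_2+O(1/n). \tag{6}$$
Now $\|J\|\ge E(f)-4\varepsilon\ge2\varepsilon$, so (2) gives $\|Ae_1\times Ae_2\|\ge\varepsilon$. Consequently
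$$\|Ax\|\ge\tfrac\varepsilon2\|x\|\qquad(x\in\mathbb R^2). \tag{7}$$
Fix a good cell $o+[0,1]^2$.

**Step 2: the image of $F$ contains a ball.** Let $\mathbf n$ be a unit normal to the range of $A$. Put $g(h)=\mathbf n\cdot F(o,h)$, and let $\omega\le2\eta$ be the oscillation of $g$ on $[0,\eta]$.

By (5), $F$ maps $(o+[0,1]^2)\times[0,\eta]$ into a plate of diameter $O(1)$ and thickness $\omega+O(\tau)$. This plate is covered by $C(\omega+\tau)^{-2}$ balls of radius $\omega+\tau$. Since $\mathcal H$ fills half of the box, sparsity gives $\eta/2\le CD(\omega+\tau)$. As $\tau=\eta/n^2$, relations (1) and (2) imply
$$\omega\ge\frac\eta{CD}\ge\frac{C_0w}C. \tag{8}$$

Let $g$ attain its minimum at $h_-$, its maximum at $h_+$, and the midpoint of its range at $h^*$. Choose $j$ with $h^*\in[js,(j+1)s]$, and let $\Sigma$ be the corresponding seed. Put
$$p^*=(x_{o,j},h^*)\in\Sigma,\qquad v^*=F(p^*),\qquad U=\Big(x_{o,j}+\big[-\tfrac1{2n},\tfrac1{2n}\big]^2\Big)\times[0,\eta].$$
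We claim that
$$\mathcal B(v^*,\omega/4)\subseteq F(U). \tag{9}$$

Let $v$ lie in this ball, and let $A^+$ be the left inverse of $A$ with $A^+\mathbf n=0$. For $(x,h)\in U$, relations (5) and (7) give
$$A^+\big(F(x,h)-v\big)=x-x_{o,j}+O(\eta/\varepsilon).$$
By (2), the error is less than $1/(2n)$. Furthermore,
$$\pm\,\mathbf n\cdot\big(F(x,h_\pm)-v\big)\ge\omega/4-C\tau>0 .$$
Apply the Poincaré–Miranda theorem to $\big(A^+(F-v),\ \mathbf n\cdot(F-v)\big)$ on the part of $U$ between the heights $h_-$ and $h_+$. This proves (9).

**Step 3: where the seed lands.** The points $(p^*,p^*+c)$ and $(p^*+we_2,p^*+we_2)$ differ only in the coordinates $p^2$ and $q^1$, by $w$ in each. Their images under $f$ therefore differ by at most $2\theta w=2s$. Together with (5), this gives
$$f\big(\Sigma\times(\Sigma+c)\big)\subseteq\mathcal B(v^*+wAe_2,\,Cs).$$
On the other hand,
$$F(\Sigma)\subseteq\mathcal B(v^*,Cs),\qquad F(\Sigma+c)\subseteq\mathcal B(v^*+wAe_1+wAe_2,\,Cs).$$
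By (2) and (7), $w\|Ae_i\|\ge C_0s/2$. So the first of these three balls is disjoint from the other two. By (8), it lies in $\mathcal B(v^*,\omega/4)$.

Let $\mathcal L$ be the part of the layers above our cell. Since $w+s<1/(2n)$, the box $U$ meets no other seed or translated seed. Hence $U\subseteq\mathcal H\cup\mathcal L\cup\Sigma\cup(\Sigma+c)$, and (9) yields
$$f\big(\Sigma\times(\Sigma+c)\big)\subseteq F(\mathcal H)\cup F(\mathcal L). \tag{10}$$

**Step 4: choice of the child.** Call a child $b$ in $\Sigma$ *spoiled* if $f(\sigma_b(\mathcal K\times\mathcal K))$ meets $F(\mathcal L)$. Here and below we consider only the children in $\Sigma$ that lie in no layer. Their total volume is at least $s^3/2=n^{-9}/2$.

The set $\mathcal L$ consists of at most $Cn^2R^2$ bricks, each of diameter at most $C/R$. The images of all spoiled children therefore lie in $Cn^2R^2$ balls of radius $C/R$. Each child contributes to $\nu_1$ a mass of at least half its volume. By sparsity, the spoiled children have total volume at most $CDn^2/R\le Cn^{-13}$. So fewer than a quarter of the children considered are spoiled.

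The bases of the children at one height in $\Sigma$ tile a square of side $s$. By (5) and Property 1, their averages of $A(f_b)$ and $J(f_b)$ are $A+O(\tau/s)$ and $Ae_1\times Ae_2+O(\tau/s)$. Since $\tau/s=1/n$, convexity and (6) give
$$\operatorname{avg}E(f_b)\ge E(f)-C/n .$$
Every term is less than $E(f)+1/R$. Markov's inequality, applied to $E(f)+1/R-E(f_b)$, shows that at least half of these children satisfy $E(f_b)\ge E(f)-C/n$, with a larger $C$. One of them is not spoiled, and by (10) it satisfies (ii). ∎

## Appendix E. Proof of Lemma 4

Suppose that such an $f$ exists, and put $f^{(0)}=f$. Apply Lemma 3 repeatedly, setting $f^{(i+1)}=(f^{(i)})_{b_i}$ and recording one alternative at each step. Stop after $k$ steps, or as soon as more than $27D$ steps of type (ii) have occurred.

The hypotheses of Lemma 3 persist. By (3), $f^{(i)}$ is $(D,\gamma^{k-i})$-sparse for $\nu_{k-i}$. By (2), the total decrease of $E$ is at most $28D\cdot C/n\le\varepsilon$.

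If at most $27D$ steps had type (ii), then at least $3R$ steps would have type (i). The final value of $E$ would exceed $3$, which is impossible. Hence more than $27D$ steps have type (ii).

Let $T_i=\sigma_{b_0}\circ\dots\circ\sigma_{b_{i-1}}$, so that $f^{(i)}=\gamma^{-i}f\circ T_i$. The sets $T_i(\mathcal K\times\mathcal K)$ are nested. Take $z$ in the last one and put $v=f(z)$. Expanding (3) gives
$$\nu_k\ge\sum_i\gamma^{3i}(T_i)_*\nu_0. \tag{11}$$

If step $i$ has type (ii), then $\gamma^{-i}v=f^{(i)}(p,p)$ for some $p\in\mathcal H$. Since $i<k$, the set $\mathcal H$ contains a cube of side $\gamma^{k-i}/3$ that contains $p$. The map $p'\mapsto f^{(i)}(p',p')$ sends this cube into $\mathcal B(\gamma^{-i}v,\gamma^{k-i})$. So the $i$-th term of (11) gives mass at least $\gamma^{3k}/27$ to $f^{-1}\mathcal B(v,\gamma^k)$. The total exceeds $D\gamma^{3k}$, contradicting sparsity. ∎

## Appendix F. Proof of Theorem 1

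**Parameters.** Let $N$ be large, and let $L$ be an even integer nearest to $(\log N)^{1/360}$. Set
$$\ell=L^{-13},\qquad\theta=L^{-9},\qquad D=10C_1L^{12},\qquad n=L^{22}.$$
Then (1) holds and $R=L^{352}$. Put $k=4R$ and $M=R^2\gamma^{-k}$. Since $\log M=O(L^{352}\log L)$, we have $N\ge C_1M^{42}$.

**The plan.** List the points of $\ell\mathbb Z^6\cap[0,1]^6$ as $z_1,\dots,z_m$, where $m\le CL^{78}$. For each pair $i,j\in\{1,2,3\}$, fix permutation matrices $\Pi,\Pi'$ with $\Pi e_1=e_i$ and $\Pi'e_2=e_j$. For $1\le a\le m$ define
$$\Psi_{ija}(p,q)=z_a+\frac\ell R\Big(\Pi\,(p^1,\theta p^2,p^3+a),\ \Pi'(\theta q^1,q^2,q^3+a)\Big).$$
Each of the two component maps multiplies volume by $\theta(\ell/R)^3$. Hence $\mu_{ija}=\theta(\ell/R)^3(\Psi_{ija})_*\nu_k$ is a plan.

Its first marginal is concentrated where the coordinate along $\Pi e_3$ lies in $\ell\mathbb Z+\frac\ell R[a,a+1]$. Since $m<R$, these sets overlap only in null sets as $a$ varies. The same holds for the second marginal. Thus $\sum_a\mu_{ija}$ is a plan for each $(i,j)$, and so is
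$$\mu=\frac1{10}\Big(\mathrm{Leb}|_{[0,1]^6}+\sum_{i,j,a}\mu_{ija}\Big).$$
It is concentrated on $[0,2)^6$. Take the lattice task that Lemma 1 associates with $\mu$, $M$ and $N$.

**The contradiction.** Suppose this task has a motion of range ratio at most $L/C_1$. The maps $f_t$ of Lemma 1 satisfy the hypotheses of Lemma 2. Let $t$, $z=z_a$, $i$, $j$ and $u$ be as in that lemma, and put
$$f=\frac R{\ell L}\,f_t\circ\Psi_{ija}.$$
Then $f\in\mathcal F$. For $\rho\ge\gamma^k$ we have $\ell L\rho/R\ge L/M$, and therefore
$$\nu_k\big(f^{-1}\mathcal B(v,\rho)\big)\le\frac{10}\theta\Big(\frac R\ell\Big)^3C_1\Big(\frac{\ell L\rho}R\Big)^3=D\rho^3 .$$

On $[0,R]^2$, the map $x\mapsto f((x,0),(x,0))$ differs from $x\mapsto\frac R{\ell L}u(\ell x/R)$ by at most $C(\theta R+m)=O(\theta R)$. Property 1 and Lemma 2 give
$$E(f)\ge\|J(f)\|\ge L^{-2}\|J(u,[0,\ell]^2)\|-C\theta\ge L^{-8}/C-CL^{-9}\ge7\varepsilon .$$
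This contradicts Lemma 4. Every motion thus has range ratio greater than $L/C_1$, which exceeds $(\log N)^{1/400}$ for large $N$. ∎

## Appendix G. Proof of Proposition 1

In each coordinate, shrink every gap larger than $1$ between consecutive values continuously to $1$. This increases no distance and keeps all distances at least $1$. After translations, we may therefore assume that $P$ and $Q$ lie in $[0,N]^3$. Put $K=\lceil\log_2N\rceil$ and $\delta_{ij}=\max\{\|p_i-p_j\|,\|q_i-q_j\|\}$.

**A random map.** Let $\xi_{k,y}$ be independent and uniform in $\mathcal B(0,1)$, and define
$$G(z)=\sum_{k=0}^K2^k\sum_{y\in\mathbb Z^6}\xi_{k,y}\max\{0,\,1-\|2^{-k}z-y\|_\infty\}.$$
This map is always $CK$-Lipschitz. Consider points $x_i=v_i+G(z_i)$, where $v_i\in\mathbb R^3$ and $z_i\in[0,N]^6$ are deterministic. Assume that either the $p$-components or the $q$-components of the $z_i$ are $1$-separated. Let $X_i$ count the indices $j$ with $\|x_j-x_i\|\le4$.

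Fix at most $m$ indices, including $i$, and let $\Delta$ be the sup-norm distance from $z_j$ to their points in $\mathbb R^6$. If $2^{k+1}\le\Delta<2^{k+2}$, some $\xi_{k,y}$ has weight at least $2^{k-1}$ in $x_j$ and does not affect the fixed indices. So, given their positions, the probability that $\|x_j-x_i\|\le4$ is at most $C(1+\Delta)^{-3}$. This bound is trivial for $\Delta<2$.

For $\rho\ge1$, at most $Cm\rho^3$ indices have $\Delta\le\rho$. Summing over dyadic scales gives $\mathbb EX_i^m\le CmK\,\mathbb EX_i^{m-1}$. Taking $m=K$, we obtain
$$\mathbb P(X_i>TK^2)\le(C/T)^K\qquad(T>0). \tag{12}$$

**A path of low density.** Let $\kappa=CK$ exceed the Lipschitz bound of $G$ by $1$. Move linearly through the positions
$$p_i\ \to\ \kappa p_i\ \to\ \kappa p_i+G(p_i,0)\ \to\ G(p_i,0),$$
and then follow $G(p_i,tq_i)$ to $G(p_i,q_i)$. Continue to $q_i$ along the reverse of the symmetric path.

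Distances never exceed $CK\delta_{ij}$, and during the first two and last two stages they are at least $1$. Choose at most $CKN$ deterministic instants between which no point moves by more than $1$. Apply (12), with a large absolute $T$, to every $i$ at each instant of the other stages. A union bound gives a realization in which every unit ball contains at most $CK^2$ points at all times.

**Removing collisions.** Let $\sigma=K^{-2/3}/C$, with $C$ large. Use $P$ and $Q$ as the first and last placements. At each intermediate instant, assign to the agents distinct sites of $\sigma\mathbb Z^3$ within distance $2$ of their positions on the path. Choose these sites at distance at least $\sigma$ from the preceding placement and from $Q$. This is possible because only $O(K^2)$ sites per unit cube are needed or forbidden.

The union of two consecutive placements is $\sigma$-separated. Move the agents one at a time along segments, detouring along the boundaries of the disjoint balls of radius $\sigma/3$ about the other agents. All distances then lie between $\sigma/3$ and $CK\delta_{ij}$. Finally, whenever the smallest distance is less than $1$, divide the configuration by it. This gives the required motion. ∎
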